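# Translation-invariant systems of inequalities and the Hahn–Banach Theorem

Claude

*Autonomous unpublished manuscript*

CONTENTS

Introduction

§ 1. A finite form of the Hahn–Banach Theorem

§ 2. Systems of convex inequalities

§ 3. Families without gaps

§ 4. Systems of arbitrary closed constraints

References

## Introduction

Hoang Tuy [21] derived many propositions of convex analysis from a theorem on inconsistent systems of convex inequalities, and then traced them back, one at a time, to the Hahn–Banach Theorem (HB). Our purpose is to account for equivalences of this kind by a classification. We work in ZF, set theory without the axiom of choice.

Fix $E=\mathbb R^d$ and a family $\Gamma$ of closed sets $R\subset E^n$, where $n$ may depend on $R$. A *$\Gamma$-system* has an arbitrary set of unknowns $x_i$ $(i\in I)$. Each unknown has a *bound* $x_i\in Q_i$, with $Q_i\subset E$ compact and convex. There is an arbitrary set of *constraints*
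$$(x_{i_1}+b_1,\dots,x_{i_n}+b_n)\in R\qquad(R\in\Gamma,\ b_k\in E),$$
in which indices may repeat. A finite subsystem retains finitely many unknowns, their bounds, and finitely many constraints on them. The inconsistency theorem for $\Gamma$ is the statement

$(\mathrm I_\Gamma)$ *Every inconsistent $\Gamma$-system has an inconsistent finite subsystem.*

For inequalities $g_j\le0$ with finite convex $g_j$, this is a theorem of the alternative. It says that inconsistency is always certified by a finite sum $\sum\lambda_jg_j$, $\lambda_j\ge0$, which is positive within the bounds. For linear inequalities it is an infinite version of Corollary 1.3 of [21].

In Section 1 we show that HB is equivalent to a statement about labelling the vertices of a hypergraph by the integers $0,\dots,600$. In particular, one fixed approximate form of HB implies the exact theorem.

In Section 2 we deduce a dichotomy. *Let the members of $\Gamma$ be convex, and suppose that $d=1$ or that they have interior points (Slater's condition). Then either $(\mathrm I_\Gamma)$ holds without choice, or it is equivalent to HB.* An explicit criterion decides between the two cases. For real unknowns, the disc falls under the first case and the three-dimensional ball under the second.

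Section 3 contains an auxiliary geometric result. With its help, in Section 4, we drop convexity for $d=1$, assuming instead that $\Gamma$ contains the order relation of $\mathbb R$. Put $e_t(x)=(e^{tx}-1)/t$ and $e_0(x)=x$. For real $t$, call $\Gamma$ *$t$-convex* if $e_t(R)$ is convex for every $R\in\Gamma$. Call it *max-*, *min-* or *median-closed* if every member is closed under that operation. All these maps act coordinatewise, and the median has three arguments. If $\Gamma$ is max-closed or min-closed, $(\mathrm I_\Gamma)$ holds in ZF. In all other cases its strength is as follows.

| | median-closed | not median-closed |
|---|---|---|
| $t$-convex for some $t$ | holds in ZF | equivalent to HB |
| $t$-convex for no $t$ | equivalent to 2SAT | equivalent to BPI |

Here BPI is the Boolean prime ideal theorem. 2SAT is the compactness theorem for sets of propositional clauses with at most two literals. If ZF is consistent, neither HB nor 2SAT is provable in it, and neither implies BPI ([16], [8], [10]). We make no claim about implications between HB and 2SAT.

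Individual equivalents of HB are given in [11], [12] and [13]. The closest classifications concern unknowns with finitely many values. Läuchli [9] proved that compactness for three-colourings is equivalent to BPI, and Kátay, Tóth and Vidnyánszky [8] found all finite structures of that strength. The structures which need no choice are determined in [18], [20] and [10]. Bodor [3] studied "promise" principles, whose conclusion allows relaxed constraints, and proved several of them equivalent to BPI. Theorem 1.1 gives a finite promise principle with exactly the strength of HB. I know of no earlier example.

The division into max-, min- and median-closed families, and the method of auxiliary unknowns, go back to Schaefer [19]; see also [5]. Convex and median-closed real constraints are studied from the computational side in [1] and [2].

The following conventions apply throughout.

1. We use freely the finite-dimensional theorems on compactness and separation, and Helly's theorem, which hold in ZF. So does the following fact ([17], Theorem 18.8): a closed convex set with interior points is the intersection of its *tangent half-spaces*. These are the supporting half-spaces at points where the supporting hyperplane is unique.

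2. A set is *definable* if it is the projection, on some of the unknowns, of the solution set of a finite $\Gamma$-system. Definable sets are compact. They are closed under translation, conjunction, projection and the imposition of bounds. If $(\mathrm I_\Gamma)$ holds, it also holds for systems built from finitely many definable sets. Indeed, each constraint can be replaced by a copy of a fixed defining system with new auxiliary unknowns, and this requires no choice.

## § 1. A finite form of the Hahn–Banach Theorem

**1. Preliminary results.** Boolean algebras are assumed to satisfy $0\ne1$, and probabilities are finitely additive. We use two published theorems.

*Luxemburg* [11]. In ZF, HB is equivalent to the existence of a probability on every Boolean algebra.

*Kalton–Roberts* [7]. Let $\psi$ be a real function on a finite Boolean algebra, with $\psi(0)=0$ and $|\psi(a\vee b)-\psi(a)-\psi(b)|\le\varepsilon$ for disjoint $a,b$. Then there is an additive real function $\sigma$ with $|\sigma-\psi|\le45\varepsilon$.

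For each size of the algebra, the second theorem is a first-order statement about the ordered field $\mathbb R$, so it does not depend on choice. The next lemma is standard.

LEMMA 1.1. *Assume HB. If the solution sets of all finite subsystems of a system are non-void, compact and convex, the system is consistent.*

Proof. Let $u:I\to E$ have finite support. For a finite subsystem $\Sigma$ containing this support, let $p_\Sigma(u)$ be the maximum of $\sum\langle u_i,x_i\rangle$ over the solutions of $\Sigma$. As $\Sigma$ grows, $p_\Sigma(u)$ decreases to a finite limit $p(u)$, and $p$ is sublinear. A linear minorant of $p$ has the form $u\mapsto\sum\langle u_i,x_i\rangle$. By finite-dimensional separation, this $x$ solves every $\Sigma$. ∎

**2. The basic theorem.**

THEOREM 1.1. *The following statements are equivalent in ZF.*

(a) *HB.*

(b) *Let $\mathcal H$ be a family of sets having two or three elements each. Suppose that for every finite subfamily there is a set which meets each of its members in exactly one point. Then there is a map $w:\bigcup\mathcal H\to\{0,\dots,600\}$ whose sum over each member of $\mathcal H$ is $599$, $600$ or $601$.*

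(c) *Every Boolean algebra has a function $\psi$ with values in $[0,1]$ such that $\psi(0)=0$, $\psi(1)=1$ and*
$$|\psi(a\vee b)-\psi(a)-\psi(b)|\le 1/300\qquad(a\wedge b=0).$$

Proof. (a)⇒(b). By Lemma 1.1 there are numbers $x_v\in[0,1]$ with sum $1$ over each member of $\mathcal H$. Take $w(v)=\lfloor600x_v+\frac12\rfloor$. Each sum is then an integer within $3/2$ of $600$.

(b)⇒(c). Let $\mathcal H$ consist of the partitions of $1$ into two or three non-zero elements. Finitely many of them lie in a finite subalgebra. The elements above an atom of this subalgebra meet each of these partitions exactly once, so (b) applies. Put $\psi=w/600$ outside $\{0,1\}$. The required inequality is immediate if $a=0$, $b=0$ or $a\vee b=1$. Otherwise let $c=\neg(a\vee b)$ and compare the partitions $\{a,b,c\}$ and $\{a\vee b,c\}$.

(c)⇒(a). Call a real function $\varphi$ on a Boolean algebra *$r$-close* if every finite subalgebra $F$ has a probability $\mu$ with $|\mu-\varphi|\le r$ on $F$.

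A function $\psi$ as in (c) is $0.45$-close. Indeed, on $F$ take an additive $\sigma$ with $|\sigma-\psi|\le0.15$. Since $0\le\psi\le1$ and $\psi(1)=1$, its positive and negative parts satisfy $\sigma^-(1)\le0.15$ and $|\sigma^+(1)-1|\le0.15$. Hence $\sigma^+/\sigma^+(1)$ is within $0.45$ of $\psi$.

Now fix an algebra $B$, and let $\varphi$ be $r$-close on $B$. We shall improve $\varphi$ by applying (c) to another algebra.

Let $\Omega$ be the set of all pairs $(F,\mu)$ as in the definition of $r$-closeness. The sets $\Omega_F=\{(F',\mu)\in\Omega:F'\supset F\}$ are non-void and form a filter base. Let $A(\varphi,r)$ be the power set of $\Omega$ modulo the sets which miss some $\Omega_F$. For $b\in B$, let $U_b\in A(\varphi,r)$ be the class of
$$\{(F,\mu)\in\Omega:\ b\in F,\ \mu(b)>\varphi(b)\}.$$
Given $\psi$ on $A(\varphi,r)$ as in (c), put
$$\varphi'(b)=\varphi(b)+r\big(\psi(U_b)-\tfrac12\big).\tag{1.1}$$
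Then $|\varphi'-\varphi|\le r/2$. We claim that $\varphi'$ is $0.95r$-close.

Let $F\subset B$ be a finite subalgebra. On the algebra generated by the $U_b$, $b\in F$, take a probability $\nu$ within $0.45$ of $\psi$. Each atom $\alpha$ of this algebra is represented by an intersection of the displayed sets and their complements. This intersection meets $\Omega_F$; pick a common point $(F_\alpha,\mu_\alpha)$. For $b\in F$ we have
$$\big|\mu_\alpha(b)-\varphi(b)-r\big(\mathbf 1_{\alpha\le U_b}-\tfrac12\big)\big|\le r/2.$$
Averaging, we see that the probability $\sum_\alpha\nu(\alpha)\mu_\alpha|_F$ is within $r/2+0.45r$ of $\varphi'$ on $F$. This proves the claim.

To iterate without dependent choice, form the free product of all the algebras $A(\varphi,r)$. It satisfies $0\neq1$ in ZF: a derivation of $0=1$ would involve only finitely many finite subalgebras, each of which maps to $\{0,1\}$. One application of (c) to the free product provides the functions $\psi$ for all pairs $(\varphi,r)$ at once.

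Start from $\varphi_0\equiv\frac12$, which is $\frac12$-close, and apply (1.1) recursively. We get functions $\varphi_n$ which are $\frac12(0.95)^n$-close and converge uniformly. Their limit is a probability on $B$, and Luxemburg's theorem gives (a). ∎

Remark. The proof shows that, for any fixed $r<\frac12$, the existence of an $r$-close function on every Boolean algebra implies HB. For $r=\frac12$ a constant function will do, so this threshold is exact.

## § 2. Systems of convex inequalities

**1. The dichotomy.** Ordinary convexity is the case $t=0$ of the first theorem.

THEOREM 2.1. *Let $d=1$ and let $\Gamma$ be $t$-convex. If $\Gamma$ is max-closed, min-closed or median-closed, then $(\mathrm I_\Gamma)$ holds. Otherwise $(\mathrm I_\Gamma)$ is equivalent to HB.*

Next let $d$ be arbitrary, and let the members of $\Gamma$ be convex with interior points. If $\sum a_k(x_k)\le\beta$ is a tangent half-space of a member, call $(a_1,\dots,a_n)\in(E^*)^n$ a *tangent form*. A *direction* is a non-zero component of a tangent form which has at least two non-zero components. Consider the following conditions.

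(H) There is $a_0\in E^*$ such that, in each tangent form, all components but at most one are non-negative multiples of $a_0$.

(B) Each tangent form has at most two non-zero components. The directions span a space of dimension at most two, and no three of them positively span a plane.

THEOREM 2.2. *Let the members of $\Gamma$ be closed convex sets with interior points. If* (H) *or* (B) *is satisfied, then $(\mathrm I_\Gamma)$ holds. Otherwise $(\mathrm I_\Gamma)$ is equivalent to HB.*

We treat both theorems together, taking $t=0$ in the second. The identity
$$e_t(b+x)=e_t(b)+e^{tb}e_t(x)\tag{2.1}$$
shows that $e_t(S)$ is convex for every definable $S$. So HB implies $(\mathrm I_\Gamma)$, by Lemma 1.1 applied to the unknowns $e_t(x_i)$.

**2. The cases which need no choice.** A *one-sided bound* is an inequality $x_i\ge c$ or $x_i\le c$. We recall a familiar property of the median.

LEMMA 2.1. *Let $S\subset\mathbb R^n$ be median-closed. If any two of finitely many one-sided bounds have a common solution in $S$, then all of them have one.*

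Proof. Use induction on the number $m\ge3$ of bounds. For $j=1,2,3$ take a point of $S$ satisfying all bounds except possibly the $j$-th. The median of these points satisfies all the bounds. ∎

Consider any system whose finite subsystems are consistent. We adapt an argument of [18]. For finite $J\subset I$, let $Z_J$ be the intersection of the projections on $E^J$ of the solution sets of all finite subsystems containing these unknowns. Write $Z_i=Z_{\{i\}}$. By compactness $Z_J\neq\emptyset$, and $Z_{J'}$ projects onto $Z_J$ when $J\subset J'$. These sets inherit $t$-convexity, and closure under max, min or median, from $\Gamma$. We now define a solution in each case.

*Max- or min-closed families.* Put $x_i=\max Z_i$, or $x_i=\min Z_i$ respectively. Then $x|_J\in Z_J$ for all $J$. Convexity is not used here.

*Median-closed $t$-convex families.* Work in the coordinates $e_t$, and let $x_i$ be the midpoint of $Z_i$. Take any two of the bounds $y_i\ge x_i$, $y_i\le x_i$ $(i\in J)$. For each, take a point of $Z_J$ which is extreme in the required sense. The midpoint of these two points satisfies both bounds. By Lemma 2.1, $x|_J\in Z_J$.

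In Theorem 2.2, each constraint is a conjunction of inequalities $\sum a_k(x_{i_k})\le\beta$. They have tangent forms on the left and are valid on the corresponding $Z_J$. It suffices to satisfy these with $x_i\in Z_i$.

*Condition* (H). Let $x_i$ be the lexicographically least minimizer of $a_0$ on $Z_i$. Given an inequality with exceptional position $k$ (any position, if there is none), take $y\in Z_J$ with $y_{i_k}=x_{i_k}$. Replacing $y$ by $x$ increases no term.

*Condition* (B). For each direction $a$ consider the half-space
$$a(y)\le\tfrac12\big(\min a(Z_i)+\max a(Z_i)\big).\tag{2.2}$$
Any two of them have a common point in $Z_i$, namely the midpoint of two minimizers. Any three have a common point in $E$, since otherwise their normals would positively span a plane. Apply Helly's theorem in the quotient of $E$ by the common kernel of the directions. It gives a point of $Z_i$ satisfying all the inequalities (2.2). Let $x_i$ be the lexicographically least such point.

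If $a(y_i)+a'(y_j)\le\beta$ on $Z_J$, then
$$\max a(Z_i)+\min a'(Z_j)\le\beta,\qquad \min a(Z_i)+\max a'(Z_j)\le\beta.$$
Averaging gives $a(x_i)+a'(x_j)\le\beta$. Inequalities with one term hold because $x_i\in Z_i$.

**3. Imitation of linear forms.** In the remaining cases we look at the constraints on a very small scale; a related device is used in [14]. Curved constraints then behave like linear ones, up to an error which Theorem 1.1 allows us to tolerate.

Let $\ell$ be a linear form on a product of subspaces of $E$. Say that $\ell$ is *imitated* if the following holds. For all $M,\varepsilon>0$ and all sufficiently small $\delta>0$, there is a definable set $P$ such that, for $\xi$ in the domain of $\ell$ with $|\xi|\le M$,
$$\ell(\xi)=0\ \Longrightarrow\ e_t^{-1}(\delta\xi)\in P\ \Longrightarrow\ \ell(\xi)\le\varepsilon.$$

Imitation is preserved if we multiply a form by a positive number, permute its variables, restrict a variable to a subspace, or set a variable equal to zero. We also have a rule of elimination.

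(E) *Suppose that the forms $\ell_j(\xi^j)+a_j(y)$, $j=1,\dots,m$, are imitated, where the tuples $\xi^j$ are disjoint and $y$ ranges over a subspace $W$. If $\sum a_j=0$ on $W$ and the $a_j$ have rank $m-1$ there, then $\sum\ell_j(\xi^j)$ is imitated.*

Indeed, when $\sum\ell_j(\xi^j)=0$, the equations $a_j(y)=-\ell_j(\xi^j)$ have a solution $y\in W$ with $|y|\le\mathrm{const}\cdot M$. Take the conjunction of the $m$ sets, bound $y$ accordingly, and project it out. The error is at most the sum of the $m$ errors.

LEMMA 2.2. *Let $S$ be definable, and let the tangent cone of $e_t(S)$ at a point $z$ be $\{\ell\le0\}$ or $\{\ell=0\}$, where $\ell\ne0$. Then $\ell\circ\Delta$ is imitated, where $\Delta$ is the positive diagonal matrix with entries $1+tz_j$.*

Proof. In the first case take $w$ with $\ell(w)=-\varepsilon/2$; in the second take $w=0$. Define $b$ by $e_t(b)=z+\delta w$, and put $P=S-b$. By (2.1), the relation $e_t^{-1}(\delta\xi)\in P$ means that
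$$w+\Delta_\delta\xi\in\delta^{-1}\big(e_t(S)-z\big),\qquad \Delta_\delta=\operatorname{diag}(1+tz_j+t\delta w_j).$$
Since $\Delta_\delta\to\Delta$, this implies $\ell(\Delta\xi)\le\varepsilon$ for small $\delta$.

As $\delta\downarrow0$, the convex sets on the right increase and eventually contain any given compact subset of the relative interior of the tangent cone. For small $\delta$, the points $w+\Delta_\delta\xi$ with $\ell(\Delta\xi)=0$ and $|\xi|\le M$ lie in one such subset. This gives the other implication. ∎

LEMMA 2.3. *Identify a line through the origin of $E$ with $\mathbb R$. Suppose that, for variables on this line, three forms*
$$x+\lambda y,\qquad -x-\mu y,\qquad \ell=\alpha_1x+\alpha_2y+\alpha_3z$$
*are imitated, where $\lambda,\mu>0$ and $\alpha_1\alpha_2\alpha_3\ne0$. Then $(\mathrm I_\Gamma)$ implies HB.*

Proof. Let $\beta y+\gamma x$ be imitated, with $\beta\gamma\ne0$. By (E), in any imitated form we may multiply a coefficient of sign opposite to $\beta$ by $-\gamma/\beta$.

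Thus a negative coefficient may be multiplied by $-\lambda$, and a positive one by $-\mu$ or by $-1/\mu$. Applying $-\mu$, $-\lambda$, $-1/\mu$ in succession, we may multiply a positive coefficient by $-\lambda$ as well. Doing so for all three coefficients of $\ell$ shows that $-\ell$ is imitated.

Now $\pm(\alpha_1x+\alpha_3z)$ and $\pm(\alpha_2y+\alpha_3z)$ are imitated. Hence in $\pm\ell$ we may multiply the first coefficient by $-\alpha_3/\alpha_1$ and the second by $-\alpha_3/\alpha_2$. It follows that both forms $\pm(x+y-z)$ are imitated.

Fix a small $\delta$ and use the rescaled coordinates $\xi$. We obtain a definable subset $P$ of $[0,1]^3$ which contains $(0,0,0)$, $(1,0,1)$ and $(0,1,1)$, and on which $|x+y-z|\le1/300$.

Given a Boolean algebra, take an unknown $\xi_b\in[0,1]$ for each element $b$, with $\xi_0=0$ and $\xi_1=1$. Require $(\xi_a,\xi_b,\xi_{a\vee b})\in P$ for all disjoint non-zero $a,b$. Each finite subsystem is solved by a two-valued probability on a finite subalgebra. So $(\mathrm I_\Gamma)$ yields statement (c) of Theorem 1.1. ∎

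**4. End of the proof of Theorem 2.1.** Let $d=1$. An *obstruction with signs* $\sigma_1,\dots,\sigma_m\in\{+1,-1\}$ consists of a definable set $S\subset\mathbb R^m$ and a point $c$ with the following property. The $m$ inequalities $\sigma_js_j\ge\sigma_jc_j$ have no common solution in $S$, but any $m-1$ of them have one.

LEMMA 2.4. *Let $\Gamma$ be $t$-convex, or let it contain the order relation. If it is not max-closed, it has an obstruction with signs $(+,+)$. If it is not min-closed, it has one with signs $(-,-)$. If it is not median-closed, it has one with $m=3$.*

Proof. Suppose that $z\notin R$ is the maximum of two points of $R\in\Gamma$. Let $Q$ be a box containing them, with upper corner $z$. The inequalities $x_i\ge z_i$ are separately, but not jointly, solvable in $R\cap Q$. Take a minimal inconsistent subfamily. Absorb all but two of its members into $Q$, and project on the two remaining coordinates. The case of the minimum is symmetric.

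Suppose that $z\notin R$ is the median of three points of $R$, lying in a box $Q$. Each of the inequalities $x_i\ge z_i$, $x_i\le z_i$ is satisfied by two of the three points. So a minimal subfamily inconsistent in $R\cap Q$ has at least three members, and we absorb all but three. If two of these concern the same coordinate, duplicate that unknown by means of the order relation. In the $t$-convex case this does not occur: a segment, in the coordinates $e_t$, between points violating only one or the other of the two inequalities would contain a solution. ∎

Now let $\Gamma$ be $t$-convex, and let $(S,c)$ be an obstruction. We show that a form with non-zero coefficients of signs $\sigma_j$ is imitated.

Apply $e_t$ and reverse the coordinates with $\sigma_j=-1$. We get a compact convex set $S'$ and a point $c'$ outside $T=S'-\mathbb R^m_+$. Some tangent half-space of $T$, say at $z$ with outer normal $a\ge0$, excludes $c'$. Every $a_j$ is positive. Otherwise a point $s\in S'$ with $s_k\ge c'_k$ for $k\ne j$ would satisfy $\langle a,s\rangle\ge\langle a,c'\rangle$.

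The normal at $z$ is unique, so the normals at nearby boundary points of $T$ are also strictly positive. These boundary points therefore belong to $S'$. For $u\perp a$, the boundary of $T$ contains points $z+\delta u+o(\delta)$. Hence the tangent cone of $S'$ at $z$ contains $a^\perp$, and so it is either $a^\perp$ or the half-space with outer normal $a$. Lemma 2.2 gives the required form.

If $\Gamma$ is closed under none of the three operations, Lemma 2.4 thus supplies the three forms of Lemma 2.3. Theorem 2.1 is proved. ∎

**5. End of the proof of Theorem 2.2.** Suppose that (H) and (B) both fail. All tangent forms are imitated, by Lemma 2.2.

Identify directions which are positive multiples of one another. Write $a\sim b$ if $\kappa a(x)+\kappa'b(y)$ is imitated for some $\kappa,\kappa'>0$. Each direction is related to some direction, as we see by setting the other variables of a tangent form equal to zero. Two distinct directions take opposite signs on some line, so (E) gives
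$$a\sim a',\quad b'\sim b,\quad a'\ne b'\quad\Longrightarrow\quad a\sim b.\tag{2.3}$$

Suppose instead that $a\sim a'$ and $a'\sim b$. Since (H) fails for $a_0=a'$, there are directions $c\sim c'$, both different from $a'$. Two applications of (2.3) again give $a\sim b$. Thus any two directions, equal or not, are related.

The failure of (H) also provides two distinct directions $a,b$. Take $v$ in the non-void open set where $a(v)>0>b(v)$. On the line $\mathbb Rv$, the relations $a\sim a$ and $b\sim b$ give the first two forms of Lemma 2.3.

If some tangent form has three non-zero components, choose $v$ outside their kernels. Setting the other variables equal to zero gives the third form.

Otherwise there are directions $a_1,a_2,a_3$ which are linearly independent or positively span a plane. After positive rescaling, they have sum zero and rank two on some subspace $W$. Since $a\sim a_j$, forms $\kappa_ja(\xi_j)+a_j(y)$ with $\kappa_j>0$ are imitated. By (E), so is $\sum\kappa_ja(\xi_j)$, and its restriction to $\mathbb Rv$ is the third form. In both cases Lemma 2.3 completes the proof. ∎

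**6. Applications.** For half-spaces, Theorem 2.1 reads as follows.

COROLLARY 2.1. *Let $d=1$, and let $\Gamma$ consist of half-spaces $\langle a,x\rangle\ge0$, $a\in\mathcal A$. Then $(\mathrm I_\Gamma)$ holds in ZF if every $a\in\mathcal A$ has at most one positive entry, or every $a$ has at most one negative entry, or every $a$ has at most two non-zero entries. Otherwise it is equivalent to HB.*

The disc is median-closed, because the median of three points of the plane lies in their convex hull. The unit ball of $\mathbb R^3$ is neither max- nor min-closed. Nor is it median-closed, as the cyclic shifts of $(1,1,0)/\sqrt2$ show. This justifies the example in the Introduction.

COROLLARY 2.2. *Let the unknowns range over compact convex subsets of $\mathbb R^d$.*

1) *Let $N$ be a closed convex cone which has interior points and contains no line. The inconsistency theorem for constraints $x_i-x_j+b\in N$ holds in ZF if $d\le2$, and is equivalent to HB if $d\ge3$.*

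2) *For a fixed norm, the inconsistency theorem for constraints $\|x_i-x_j+b\|\le1$ holds in ZF if the unit ball is a segment or a parallelogram. Otherwise it is equivalent to HB.*

Proof. The tangent forms are the pairs $(a,-a)$, where $a$ is the normal of a tangent half-space of the cone or the ball. These normals span $E^*$, so (H) fails for $d\ge2$. Condition (B) says precisely that they lie on at most two lines. ∎

## § 3. Families without gaps

From now on $d=1$ and $\Gamma$ contains $\{(x,y):x\le y\}$. This section prepares the passage to non-convex constraints. The functions $e_t$ appear here much as they do in Nagumo's description of translation-equivariant quasi-arithmetic means [15].

PROPOSITION 3.1. *If every definable subset of $\mathbb R$ is an interval, then $\Gamma$ is max-closed, min-closed, or $t$-convex for some real $t$.*

**1. Reductions.** The means $M_t(x,y)=e_t^{-1}\big(\frac12e_t(x)+\frac12e_t(y)\big)$ extend continuously to $t=\pm\infty$ as max and min. The conclusion says that one $M_t$, $t\in[-\infty,\infty]$, preserves every member of $\Gamma$. For each member, the admissible values of $t$ form a closed set. By compactness we may therefore assume that $\Gamma$ is finite.

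Let the real number $z$ code $\Gamma$. The proposition asserts the existence of either a suitable $t$ or a finite system whose projection has a gap. This is a $\Sigma^1_2(z)$ statement. By Shoenfield's absoluteness theorem [6], it suffices to prove it in $L[z]$. *We may thus use the axiom of choice in this section.*

Assume that $\Gamma$ is neither max-closed nor min-closed. For a function $k$, write $\hat k(u)=-k(-u)$.

Let $\mathcal P$ be the set of functions $k:\mathbb R\to\mathbb R$ such that $k(u)$ lies between $0$ and $u$, and
$$x,y\in R\ \Longrightarrow\ x+k(y-x)\in R\qquad(R\in\Gamma).\tag{3.1}$$
Property (3.1) extends to all definable sets. Applied to the order relation, it shows that $k(u)$ and $u-k(u)$ are non-decreasing.

The conditions on $k$ form a $\Gamma$-system in the unknowns $k(u)$. Both $0$ and the identity solve it. Hence, for $r>0$, in any finite subsystem containing $k(r)$ this unknown takes all values in $[0,r]$. By Tychonoff's theorem,
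$$\text{for }0\le\eta\le r\text{ there is }k\in\mathcal P\text{ with }k(r)=\eta.\tag{3.2}$$

LEMMA 3.1. *There are $C\ge1$ and $L>0$ with the following property. Let $0<u\le L$ and $\alpha,\beta\in[0,u]$. Suppose that, for every definable $D\subset\mathbb R^2$,*
$$x\in D,\quad x+(u,-u)\in D\quad\Longrightarrow\quad x+(\alpha,-\beta)\in D.\tag{3.3}$$
*Then $\alpha\le C\beta$ and $\beta\le C\alpha$.*

Proof. By Lemma 2.4, some non-void definable $S\subset\mathbb R^2$ has no greatest element. Let $z$ maximize $x_1+x_2$ on $S$. Interchanging the coordinates if necessary, assume $\max_Sx_2>z_2$. For small $\varepsilon>0$, a maximizer $x^0$ of $\varepsilon x_1+x_2$ on $S$ has $x_2^0>z_2$, and hence $x^0_1<z_1$.

The set $D=S-\mathbb R^2_+$ is definable within every box, so (3.3) applies to it. It has the form $\{x_1+x_2\le F(x_1-x_2)\}$ with $F$ continuous. Put $s_0=x^0_1-x^0_2$ and $s_1=z_1-z_2$. Then $s_0<s_1$ and $F(s_0)=x_1^0+x_2^0\le F(s_1)$.

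Suppose first that $F\ge F(s_0)$ on $[s_0,s_1]$. Then $x^0+(u,-u)\in D$ whenever $2u\le s_1-s_0$. By (3.3) and the maximality of $x^0$, we get $\varepsilon\alpha\le\beta$.

Otherwise $F$ attains its minimum over $[s_0,s_1]$ at an interior point $s$. Let $u$ be so small that $s\pm2u\in[s_0,s_1]$. Define $x$ by $x_1-x_2=s-\alpha-\beta$ and $x_1+x_2=F(s)$. Both $x$ and $x+(u,-u)$ lie in $D$, and (3.3) gives $\alpha\le\beta$.

This proves the first inequality. The reflection $(x_1,x_2)\mapsto(-x_2,-x_1)$ interchanges max with min and $\alpha$ with $\beta$, and gives the second. ∎

In particular, every $k\in\mathcal P$ satisfies
$$C^{-1}|\hat k|\le|k|\le C|\hat k|\quad\text{on }[-L,L].\tag{3.4}$$

**2. Tangent fields.** Call $a$ a *normal* to $S$ at $x\in S$ if $x$ is a nearest point of $S$ to $x+a$. Equivalently,
$$\langle a,y-x\rangle\le\tfrac12|y-x|^2\qquad(y\in S).\tag{3.5}$$

Let $H$ be the set of non-decreasing functions $h$ on $[-L,L]$ with the following properties. We have $h(0)=0$, the ratio $h(u)/u$ lies between two positive constants, and
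$$\langle a,h(y-x)\rangle\le0\tag{3.6}$$
whenever $S$ is definable, $x,y\in S$, $|y-x|_\infty\le L$, and $a$ is a normal to $S$ at $x$.

LEMMA 3.2. *$H$ is non-void.*

Proof. Fix $0<\eta<L$. Put $r_j=L-j\eta/C$, and let $N$ be the first index with $r_N<\eta$. By (3.2), choose $k_j\in\mathcal P$ with $k_j(r_j)=\eta$ for $j<N$. On $[-L,L]$ define
$$m_0(u)=u,\qquad m_{j+1}=m_j-\hat k_j\circ m_j,\qquad g=\sum_{j<N}k_j\circ m_j.$$
All these functions are non-decreasing and vanish at $0$. By (3.4) and induction, $|m_j|\le r_j$ and $|k_j\circ m_j|\le C\eta$. Since $\sum_j\hat k_j(m_j(u))=u-m_N(u)$, (3.4) also gives
$$(|u|-\eta)/C\le|g(u)|\le C|u|.$$

Let $S\subset\mathbb R^n$, $x,y,a$ be as in (3.6), and put $u=y-x$. By (3.1), all the points $x+m_j(u)$ and $x+k_j(m_j(u))$ belong to $S$. Summing (3.5) over the latter points, we get
$$\langle a,g(u)\rangle\le\tfrac12C\eta\sum_i|g(u_i)|\le\tfrac12nC^2L\eta.$$
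Let $\eta\to0$. By Helly's selection theorem, some sequence of the functions $g$ converges pointwise. Its limit belongs to $H$. ∎

For $h\in H$ and $\tau\ge0$, define $\varphi_\tau(u)$, between $0$ and $u$, by
$$\int_{\varphi_\tau(u)}^u\frac{dv}{\hat h(v)}=\tau\quad(u\ne0),\qquad\varphi_\tau(0)=0.$$
This function is Lipschitz in $\tau$ and tends to $0$ as $\tau\to\infty$. For almost all $\tau$ its derivative is $h(-\varphi_\tau(u))$. The next proof follows Bony's invariance argument [4].

LEMMA 3.3. *If $S$ is definable, $x,y\in S$ and $|y-x|_\infty\le L$, then $y(\tau)=x+\varphi_\tau(y-x)$ lies in $S$ for all $\tau\ge0$.*

Proof. Replace $S$ by its intersection with $x+[-L,L]^n$. The function $\rho(\tau)=\operatorname{dist}(y(\tau),S)^2$ is Lipschitz. For almost every $\tau$, if $z$ is a nearest point of $S$ to $y(\tau)$, then
$$\rho'(\tau)=2\langle y(\tau)-z,\,h(x-y(\tau))\rangle\le2\langle y(\tau)-z,\,h(x-z)\rangle\le0.$$
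The first inequality is the monotonicity of $h$, and the second is (3.6) at $z$. Since $\rho(0)=0$, we have $\rho\equiv0$. ∎

**3. Proof of Proposition 3.1.** For $h\in H$ put
$$(\Phi h)(u)=\int_0^\infty h(\varphi_\tau(u))\,d\tau=\int_0^u\frac{h(v)}{\hat h(v)}\,dv.$$
Apply (3.6) to $x$ and $y(\tau)$ and integrate in $\tau$. This shows that $\Phi h$ is a continuous member of $H$.

By Lemma 3.3, condition (3.3) holds with $\alpha=u+\varphi_\tau(-u)$ and $\beta=u-\varphi_\tau(u)$. If $h$ is continuous, then $\alpha/\tau\to h(u)$ and $\beta/\tau\to\hat h(u)$ as $\tau\to0$. Lemma 3.1 then gives $C^{-1}\le h/\hat h\le C$.

Let $K$ consist of those $h\in H$ whose difference quotients all lie in $[C^{-1},C]$. It is convex and compact in the uniform norm. It is non-void, since it contains $\Phi^2h$ for every $h\in H$. The map $\Phi$ sends $K$ into itself, and is continuous there by dominated convergence. By Schauder's theorem it has a fixed point $h$.

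For $u\ne0$ we have $h'=h/\hat h$ and $\hat h'=\hat h/h$, whence $(1/\hat h-1/h)'=0$. The function $1/\hat h-1/h$ is even, so it equals a single constant $t$. Therefore $h'=1+th$, and $h=e_t$.

For this $h$, the path of Lemma 3.3 satisfies
$$\frac d{d\tau}e_t(y(\tau))=e_t(x)-e_t(y(\tau)).$$
So $e_t(S)$ contains the segment joining $e_t(x)$ and $e_t(y)$ whenever $x,y\in S$ and $|x-y|_\infty\le L$. Thus $e_t(S)$ is locally convex.

Every definable $S$ is also connected, by induction on the number of coordinates: it is compact, its first projection is an interval, and its fibres are definable. By the Tietze–Nakajima theorem [22], a closed, connected, locally convex subset of $\mathbb R^n$ is convex. Applying this to the intersections of each $R\in\Gamma$ with boxes, we conclude that $\Gamma$ is $t$-convex. ∎

## § 4. Systems of arbitrary closed constraints

We return to ZF.

THEOREM 4.1. *Let $d=1$, and let $\Gamma$ be a family of closed sets which contains the order relation. If $\Gamma$ is max-closed or min-closed, then $(\mathrm I_\Gamma)$ holds. Otherwise:*

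1) *if $\Gamma$ is median-closed and $t$-convex for some $t$, then $(\mathrm I_\Gamma)$ holds;*

2) *if $\Gamma$ is $t$-convex for some $t$ but not median-closed, then $(\mathrm I_\Gamma)\Leftrightarrow\mathrm{HB}$;*

3) *if $\Gamma$ is median-closed but $t$-convex for no $t$, then $(\mathrm I_\Gamma)\Leftrightarrow\mathrm{2SAT}$;*

4) *if $\Gamma$ is not median-closed and is $t$-convex for no $t$, then $(\mathrm I_\Gamma)\Leftrightarrow\mathrm{BPI}$.*

Proof. The first assertion and cases 1) and 2) were proved in § 2. Three implications remain.

*BPI implies $(\mathrm I_\Gamma)$.* Under BPI, the product of the intervals $Q_i$ is compact. If the finite subsystems are consistent, the closed sets defined by the constraints have the finite intersection property. Indeed, a solution of a finite subsystem can be extended by taking left endpoints elsewhere.

*2SAT implies $(\mathrm I_\Gamma)$ when $\Gamma$ is median-closed.* Consider a system whose finite subsystems are consistent, and its sets $Z_J$ from § 2. Introduce propositional variables $\pi_{i,r}$ $(i\in I,\ r\in\mathbb R)$. Associate the bound $y_i\ge r$ with $\pi_{i,r}$, and the bound $y_i\le r$ with its negation. Forbid every pair of literals, distinct or not, whose bounds have no common solution in the corresponding $Z_J$.

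Any finitely many of these clauses are satisfiable. Take $y\in Z_J$ for a sufficiently large $J$, and declare $\pi_{i,r}$ true exactly when $y_i\ge r$. By 2SAT, one assignment satisfies all the clauses.

For each $i$, the clauses force the existence of a number $x_i$ such that $\pi_{i,r}$ is true for $r<x_i$ and false for $r>x_i$. For finite $J$ and $\delta>0$, the bounds $y_i\ge x_i-\delta$ and $y_i\le x_i+\delta$ $(i\in J)$ are then pairwise consistent in $Z_J$. By Lemma 2.1 they are jointly consistent there. Since $Z_J$ is closed, $x|_J\in Z_J$. Hence $x$ is a solution.

*$(\mathrm I_\Gamma)$ implies 2SAT in case* 3) *and BPI in case* 4). By Proposition 3.1, some definable subset of $\mathbb R$ is not an interval. Restrict it to the endpoints of a gap and translate. We find that $\{0,\eta\}$ is definable for some $\eta>0$. Regard its two points as truth values.

Let $(S,c)$ be an obstruction with signs $\sigma_1,\dots,\sigma_m$. The set
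$$T=\{s:\ (\exists x\in S)(\forall j)\ \sigma_jx_j\ge\sigma_js_j\}$$
is definable within every box. For $n\in\mathbb N^m$ put $c(n)=(c_j-\eta\sigma_jn_j)_j$. We have $c(0)\notin T$, while $c(n)\in T$ as soon as one $n_j$ is sufficiently large. So there is a maximal $n$ with $c(n)\notin T$.

The cube $\{c(n+e):e\in\{0,1\}^m\}$ then has exactly one vertex outside $T$. Translating this cube to $\{0,\eta\}^m$, we obtain a definable propositional clause of length $m$, whose signs are determined by the $\sigma_j$.

By Lemma 2.4, the clauses $p\vee q$ and $\neg p\vee\neg q$ are therefore definable. Together they define negation, and hence all clauses of length at most two. So $(\mathrm I_\Gamma)$ implies 2SAT.

In case 4) we obtain a clause of length three as well, and with negation all such clauses. Given a Boolean algebra, the conditions
$$p_1,\qquad p_{\neg a}\leftrightarrow\neg p_a,\qquad p_{a\wedge b}\leftrightarrow p_a\wedge p_b$$
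can be written with clauses of length at most three, and every finite set of them is satisfiable. A solution of all of them is an ultrafilter. So $(\mathrm I_\Gamma)$ implies BPI. ∎

All four cases occur. Besides the order relation, take respectively:

1) the line $x+y=0$;

2) the plane $x+y+z=0$, or the non-convex surface $e^x+e^y+e^z=1$;

3) the line $x+y=0$ together with the curve $e^x+e^y=1$;

4) the plane $x+y+z=0$ together with the same curve.
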